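# Stochastic Mixtures That Never Lose to Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange et al. (2021) interpolate between sampling and variational inference (VI) by drawing variational parameters from a closed-form mixing distribution. Their formula rests on an uncontrolled approximation to Mutual Information, and its advantage over VI is established only asymptotically, under a tail condition and a conjecture. We determine when that advantage is unconditional. With Cauchy components, in any dimension, the mixture has strictly less KL bias than the best single component, for every target on which VI has finite, nonzero error. No other regular elliptical family is always at least as accurate as VI. Behind this is a sharp inequality that gives the least Mutual Information compatible with each value of its Fisher approximation. It extends the Carleman–Kulikov inequality from the hyperbolic plane to the spaces $SL(d+1,\mathbb R)/SO(d+1)$. We also bound the variance of finite mixtures with no smoothness assumption, and give a change of component shape that makes the method never worse than Gaussian VI.

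## 1 Introduction

Suppose a distribution $p$ is known up to normalization and must be approximated. Sampling represents it by random points and has no bias. VI represents it by the member $q_\theta$ of a simple family that minimizes $\mathrm{KL}(q_\theta\|p)$, and has no variance. Lange et al. (2021) connected the two by averaging components whose parameters are drawn from

$$\psi_\lambda(d\theta)\ \propto\ e^{-\lambda\,\mathrm{KL}(q_\theta\|p)}\sqrt{|\mathcal F(\theta)|}\,d\theta, \tag{1}$$

where $\mathcal F$ is the Fisher Information Matrix. Small $\lambda$ resembles sampling, and $\lambda\to\infty$ recovers VI.

A method that lies between sampling and VI should have a bias that lies between theirs. For (1) this can fail on the simplest example. Take Gaussian components and a standard normal target, so that VI is exact. Then $\mu\sim\mathcal N(0,1/\lambda)$ and $\lambda\sigma^2\sim\chi^2_{\lambda-1}$, and the mixture has excess kurtosis $6(\lambda-1)/\lambda^2$.

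We ask for which components such a failure is impossible, whatever the target. Among regular elliptical families, the answer is exactly the Cauchy family. For Cauchy components, the objective behind (1) turns out to be a rigorous evidence bound at every admissible $\lambda$, and one that is tighter than the usual ELBO. If the component shape may depend on $\lambda$, the same holds relative to Gaussian VI. These guarantees are non-asymptotic, and they allow targets that are multimodal or discontinuous.

Section 2 fixes notation. Section 3 reduces the comparison with VI to one integral inequality. Section 4 states that inequality and its consequence for Mutual Information. Section 5 gives the results on bias and variance, and Section 6 discusses earlier work and limitations. Proofs are in Appendix A.

## 2 Setup and Notation

Fix a rotation-invariant density $q_0$ on $\mathbb R^d$. Its *elliptical family* consists of the laws $q_\theta$ of $\mu+\Sigma^{1/2}z$, where $z\sim q_0$ and $\theta=(\mu,\Sigma)$. The *Cauchy family* has $q_0(x)\propto(1+|x|^2)^{-(d+1)/2}$.

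On $\mathbb R^n$ we may split the coordinates into blocks of size at most $d$, and take products of the components and of the measures below. One block gives full-covariance VI, and $d=1$ gives mean-field VI. The error of VI is

$$\Delta=\inf_\theta \mathrm{KL}(q_\theta\|p).$$

A mixing distribution $\psi$ defines the infinite mixture $m=\int q_\theta\,\psi(d\theta)$, and the average $m_T$ of $T$ independent components. As in Lange et al.,

$$\underbrace{\mathbb E\,\mathrm{KL}(m_T\|p)}_{\text{KL error}}=\underbrace{\mathrm{KL}(m\|p)}_{\text{KL bias}}+\underbrace{\mathbb E\,\mathrm{KL}(m_T\|m)}_{\text{KL variance}}.$$

**Sampling as a special case.** Let $v(d\theta)=\sqrt{|\mathcal F|}\,d\theta$ be the Fisher volume. Affine invariance gives $v\propto|\Sigma|^{-(d+2)/2}d\mu\,d\Sigma$. The entropy of $q_\theta$, when finite, is $\frac12\log|\Sigma|$ plus a constant. So (1) becomes

$$\psi_\lambda(d\theta)\propto e^{\lambda\,\mathbb E_{q_\theta}\log p}\,\omega_\lambda(d\theta),\qquad \omega_\lambda\propto|\Sigma|^{(\lambda-d-2)/2}d\mu\,d\Sigma. \tag{2}$$

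This measure is finite on bounded sets exactly when $\lambda>d$. For integer $\lambda>d$, it is the image of Lebesgue measure on $(\mu,B)\in\mathbb R^d\times\mathbb R^{d\times(\lambda-1)}$ under $\Sigma=BB^\top$. We use that description to define $\omega_\lambda$ for $\lambda=1,\dots,d$, where the components are singular. The admissible values are therefore

$$\Lambda_d=\{1,\dots,d\}\cup(d,\infty).$$

At $\lambda=1$ the components are points distributed as $p$.

**Definition 1 (Safe).** A rule for choosing $\psi$ is *safe* if, for every density $p$ with $\Delta<\infty$, it gives a probability measure whose mixture satisfies $\mathrm{KL}(m\|p)\le\Delta$.

## 3 Conceptual Framework

### 3.1 The normalizer controls the bias

Consider any components $q_\theta$, any $\sigma$-finite measure $\omega$, and a mixing distribution of the form (2). Its normalizer is

$$\mathcal Z(p)=\int e^{\lambda\,\mathbb E_{q_\theta}\log p}\,\omega(d\theta).$$

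We assume that $\mathbb E_{q_\theta}\log^+p<\infty$ for almost every $\theta$. For the measures of Section 2 this follows from $\int \mathbb E_{q_\theta}[p]\,d\mu=1$.

**Lemma 1.** *Suppose $\mathcal Z(p)\le1$ for every probability density $p$. If $\mathcal Z(p)>0$, then*

$$\mathrm{KL}(m\|p)\le-\tfrac1\lambda\log\mathcal Z(p).$$

*Moreover, $-\frac1\lambda\log\mathcal Z(p)\le \mathrm{KL}(q\|p)$ for every density $p$ and every density $q$ with $\mathcal Z(q)=1$.*

Thus the mixture is at least as accurate as VI over the maximizers of $\mathcal Z$. For the measures $\omega_\lambda$, an affine change of variables leaves $\mathcal Z$ unchanged. To prove safety it therefore suffices to show that $q_0$ maximizes $\mathcal Z$.

Since $\mathcal Z(cp)=c^\lambda\mathcal Z(p)$, the lemma also gives evidence bounds. For an unnormalized target $p^*=Zp$ and any maximizer $q$,

$$\mathrm{ELBO}(q)\le\tfrac1\lambda\log\mathcal Z(p^*)\le \mathrm{ELBO}(m)\le\log Z.$$

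### 3.2 Products of components

**Lemma 2.** *If two pairs $(q_\theta,\omega)$ satisfy the hypothesis of Lemma 1 with the same $\lambda$, then so does their product. Products of densities with $\mathcal Z=1$ again have $\mathcal Z=1$.*

So it is enough to treat one block.

For a first example, let $\lambda$ be an integer and let $\theta$ be a list of $\lambda$ points. Take $\omega$ to be Lebesgue or counting measure, and $q_\theta$ the empirical distribution of the list. Then $\mathcal Z(p)=1$ for all $p$. By the two lemmas, products of these components never lose to unrestricted mean-field VI. For components with densities, finding the maximizers is the main difficulty.

## 4 A Rigorous Objective

### 4.1 A sharp inequality for the Cauchy family

For Cauchy components, scale $\omega_\lambda$ so that its normalizer satisfies $\mathcal Z_\lambda(q_0)=1$.

**Theorem 1 (Sharp inequality).** *For Cauchy components on $\mathbb R^d$, every $\lambda\in\Lambda_d$ and every density $p$, we have $\mathcal Z_\lambda(p)\le1$. In particular, for every real $\lambda>d$,*

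$$\int e^{-\lambda \mathrm{KL}(q_\theta\|p)}\,v(d\theta)\ \le\ c_\lambda:=\int e^{-\lambda \mathrm{KL}(q_\theta\|q_0)}\,v(d\theta)<\infty. \tag{3}$$

The proof lifts $p$ to a homogeneous function on $\mathbb R^{d+1}$. All the lifts have the same symmetric decreasing rearrangement, which is the lift of $q_0$. We then write $\mathcal Z_\lambda$ as an integral over matrices, to which a rearrangement inequality applies. A cutoff on the determinant allows $\lambda$ to be real rather than an integer.

### 4.2 What replaces Stam's inequality

Lange et al. obtain (1) by replacing the Mutual Information $\mathcal I[x;\theta]=\mathbb E_\psi\mathrm{KL}(q_\theta\|m)$ with

$$\mathcal I_{\mathcal F}=\mathcal H_{\mathcal F}-\tfrac12\dim(\theta)\log2\pi e,\qquad \mathcal H_{\mathcal F}=-\mathbb E_\psi\log\frac{d\psi}{dv}.$$

Theorem 1 gives the best possible lower bound on $\mathcal I$ in terms of this quantity.

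**Corollary 1.** *For Cauchy components on $\mathbb R^d$ and every $h\in\mathbb R$,*

$$\min_{\psi:\ \mathcal H_{\mathcal F}=h}\mathcal I[x;\theta]=\max_{\lambda>d}\frac{h-\log c_\lambda}{\lambda}.$$

*The minimum is attained by (1) with target $q_0$ and a suitable $\lambda$. Along these minimizers, $\mathcal I_{\mathcal F}-\mathcal I\to\infty$ as $\lambda\downarrow d$.*

So $\mathcal I_{\mathcal F}$ itself is not a lower bound on $\mathcal I$, but $\mathcal I_{\mathcal F}/\lambda$ is one up to a constant. The approximate objective of Lange et al. is $\mathcal L_{\mathcal F}=\mathcal H_{\mathcal F}-\lambda\mathbb E_\psi\mathrm{KL}(q_\theta\|p^*)$, and it satisfies

$$\mathrm{ELBO}(m)\ge(\mathcal L_{\mathcal F}-\log c_\lambda)/\lambda.$$

Their parameter $\lambda$ was introduced to reweight the two terms of the mixture ELBO. For Cauchy components, every $\lambda>d$ in fact gives a lower bound on the unweighted ELBO.

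## 5 Bias and Variance for Every Target

### 5.1 Cauchy components

**Theorem 2 (Improve on VI).** *Let the components be products of Cauchy laws on blocks of size at most $d$. Let $p$ be any density with $\Delta<\infty$.*

**(a) Bias.** *For every $\lambda\in\Lambda_d$, the rule (2) is safe, with*

$$\mathrm{KL}(m\|p)\le-\tfrac1\lambda\log\mathcal Z_\lambda(p)\le\Delta.$$

*The last inequality is strict if $\lambda>d$ and $\Delta>0$.*

**(b) Variance.** *If $d<s<\lambda$, then*

$$\mathbb E\,\mathrm{KL}(m_T\|m)\le C e^{s\Delta}\,T^{-(1-s/\lambda)},$$

*where $C$ depends only on $s$, $\lambda$ and the block sizes. So if $\Delta>0$, the KL error is below $\Delta$ for all large $T$.*

**(c) Endpoints.** *For each $\epsilon>0$, we have $\psi_\lambda\{\theta:\mathrm{KL}(q_\theta\|p)>\Delta+\epsilon\}\to0$ as $\lambda\to\infty$. If $d=1$, the KL bias tends to $0$ as $\lambda\downarrow1$.*

**(d) Curvature.** *If the Hessian $H$ of $\mathrm{KL}(q_\theta\|p)$ at a minimizer is nonsingular, then $\mathrm{Tr}(H^{-1}\mathcal F)\ge\dim\theta$, with equality only if $H=\mathcal F$.*

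Lange et al. conjectured the strict form of (d) for targets with heavier tails than the components. For Cauchy components, no comparison of tails is needed, and strictness fails exactly when $H=\mathcal F$.

### 5.2 No other elliptical family is safe

Call an elliptical family *regular* if $q_0$ is positive and $C^1$, its Fisher matrix is finite and nonsingular, and

$$\mathrm{KL}(q_\theta\|q_0)=\tfrac12\theta^\top\mathcal F\theta+o(|\theta|^2)$$

in local coordinates centered at $q_0$. The Gaussian family and all Student families are regular.

**Theorem 3 (Characterization).** *For a regular elliptical family on $\mathbb R^d$, the following are equivalent.*

1. *It is the Cauchy family.*
2. *The rule (1) is safe for every $\lambda>d$.*
3. *For an unbounded set of $\lambda$, the rule (1) with target $q_0$ is normalizable and gives $m=q_0$.*

### 5.3 Improving on Gaussian VI

Theorem 3 concerns components of a fixed shape. We can improve on Gaussian VI by letting the shape depend on $\lambda$. Let $r_\theta$ be the law of $\mu+Bz$, where $BB^\top=\Sigma$ and $z$ is chosen as follows.

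- For real $\lambda>d+1$, the vector $z\in\mathbb R^d$ has density proportional to $(\lambda-1-|z|^2)^{(\lambda-d-3)/2}$ on the ball $|z|^2<\lambda-1$.
- For integer $\lambda\le d+1$, it is uniform on the sphere $|z|^2=\lambda-1$ in $\mathbb R^{\lambda-1}$.

These components have mean $\mu$ and covariance $\Sigma$, and they converge to Gaussians as $\lambda\to\infty$.

**Theorem 4 (Improve on Gaussian VI).** *Use (2) with the components $r_\theta$, on blocks of size at most $d$. Let $\Delta_G$ be the error of Gaussian VI with the same blocks, and suppose it is finite. For every $\lambda\in\Lambda_{d+1}$, the mixing distribution is normalizable and $\mathrm{KL}(m\|p)\le\Delta_G$. The inequality is strict if $\lambda>d+1$ and $\Delta_G>0$.*

In the mean-field case with $\lambda>2$, this is a one-line change to the original algorithm. Each standard normal variable in the reparameterization is replaced by $\sqrt{\lambda-1}\,(2U-1)$, where $U\sim\mathrm{Beta}(\frac\lambda2-1,\frac\lambda2-1)$.

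Comparison with these components also limits how much the unmodified algorithm can lose.

**Corollary 2.** *Use (1) with diagonal Gaussian components on $\mathbb R^n$. For every $\lambda\ge2$ and every density with $\Delta_G<\infty$,*

$$\mathrm{KL}(m\|p)\le\Delta_G+\frac{n(7+\log\lambda)}{2\lambda}.$$

## 6 Discussion

**Summary:** A mixing distribution of the form (2) is at least as accurate as VI over the targets that maximize its normalizer. Cauchy laws are maximizers for Cauchy components, and Gaussians are maximizers for the components $r_\theta$. Among regular elliptical families of fixed shape, only the Cauchy family is safe for all large $\lambda$.

**Time and space complexity:** Components are drawn independently of one another, so the cost remains linear in $T$. If $p$ is log-concave and $\lambda>d+1$, the mixing distribution of Theorem 4 is log-concave in $\mu$ and the Cholesky factor $L$. Indeed, in those coordinates $\omega_\lambda$ has density $\prod_iL_{ii}^{\lambda-1-i}$ on each block.

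**Related work:** The decomposition of a mixture's KL divergence through Mutual Information is due to Jaakkola and Jordan (1998). The Fisher approximation comes from population coding (Brunel and Nadal, 1998; Wei and Stocker, 2016). Importance weighting gives a different family of bounds between the ELBO and the evidence, with associated posterior approximations (Burda et al., 2016; Domke and Sheldon, 2019). Those bounds require a fitted proposal. Huix et al. (2024) bound the error of optimized Gaussian mixtures when the target is itself such a mixture. The components in the example of Section 3.2 are those of the particle algorithm of Du et al. (2024), who use them to approximate the mean-field optimum.

For $d=1$, Theorem 1 is known in another language. Cauchy densities are Poisson kernels (McCullagh, 1996), and (3) is the contractive embedding of a Hardy space into weighted Bergman spaces. Carleman (1921) proved it for $\lambda=2$, Burbea (1987) for integers, and Kulikov (2022) for all real $\lambda>1$. Hang et al. (2008) and Kalaj (2024) prove related inequalities in higher dimensions for the conformal group, which has rank one and corresponds to isotropic components. Full-covariance components give the space $SL(d+1,\mathbb R)/SO(d+1)$, of rank $d$, where the isoperimetric inequality used in Kulikov's method is unavailable. To our knowledge, (3) is new for $d\ge2$, and its consequences for inference are new in every dimension.

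The tools in the proofs are classical. For the projective invariance of the Cauchy family, see Knight and Meyer (1976). For rearrangement of matrix integrals, see Paouris and Pivovarov (2017). Lemma 1 is a form of the duality between Brascamp–Lieb and entropy inequalities (Carlen and Cordero-Erausquin, 2009). At integer $\lambda$, the inequality behind Theorem 4 is a geometric Brascamp–Lieb inequality, and our proof extends the transport argument of Barthe (1998) to real $\lambda$. The variance bound uses the soft-covering argument of Hayashi (2006).

**Limitations and future work:** Cauchy components have $\Delta<\infty$ only when $\log p$ is integrable under a Cauchy law, which excludes Gaussian tails. For such targets one can use Theorem 4, or first apply a fixed bijection that carries a reference distribution, such as the prior, to $q_0$.

The improvement on VI is strict, but we give no uniform lower bound on its size. The constant in Theorem 2(b) depends on the dimension, and we do not bound the mixing time of a sampler for $\psi_\lambda$. On the line, Kulikov's results imply that $\frac1\lambda\log\mathcal Z_\lambda(p)$ is nonincreasing in $\lambda$. We do not know whether this holds for $d\ge2$.

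## References

- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.
- H. J. Brascamp, E. H. Lieb and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.* 17, 1974.
- N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Comput.* 10, 1998.
- J. Burbea. Sharp inequalities for holomorphic functions. *Illinois J. Math.* 31, 1987.
- Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
- T. Carleman. Zur Theorie der Minimalflächen. *Math. Z.* 9, 1921.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA* 19, 2009.
- M. Christ. Estimates for the $k$-plane transform. *Indiana Univ. Math. J.* 33, 1984.
- J. Domke and D. Sheldon. Divide and couple: using Monte Carlo variational objectives for posterior approximation. *NeurIPS*, 2019.
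- Q. Du, K. Wang, E. Zhang and C. Zhong. A particle algorithm for mean-field variational inference. arXiv:2412.20385, 2024.
- F. Hang, X. Wang and X. Yan. Sharp integral inequalities for harmonic functions. *Comm. Pure Appl. Math.* 61, 2008.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 52, 2006.
- T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012, 2024.
- T. Jaakkola and M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.
- D. Kalaj. Contraction property of certain classes of log-$\mathcal M$-subharmonic functions in the unit ball. *J. Funct. Anal.* 286, 2024.
- F. Knight and P.-A. Meyer. Une caractérisation de la loi de Cauchy. *Z. Wahrsch. Verw. Gebiete* 34, 1976.
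- A. Kulikov. Functionals with extrema at reproducing kernels. *GAFA* 32, 2022.
- R. Lange, A. Benjamin, R. Haefner and X. Pitkow. Interpolating between sampling and variational inference with infinite stochastic mixtures. arXiv:2110.09618, 2021.
- P. McCullagh. Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24, 1996.
- G. Paouris and P. Pivovarov. Randomized isoperimetric inequalities. In *Convexity and Concentration*, Springer, 2017.
- C. A. Rogers. A single integral inequality. *J. London Math. Soc.* 32, 1957.
- X.-X. Wei and A. Stocker. Mutual information, Fisher information, and efficient coding. *Neural Comput.* 28, 2016.

## A Proofs and Derivations

We write $\|A\|$ for the Frobenius norm. Positive constants $c,C$ never depend on the target $p$.

### A.1 The normalizer and the bias

**Proof of Lemma 1.** For bounded $\phi$, homogeneity and Jensen's inequality give

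$$\log\int pe^\phi\ \ge\ \tfrac1\lambda\log\mathcal Z(pe^\phi)=\tfrac1\lambda\log\mathcal Z(p)+\tfrac1\lambda\log\mathbb E_\psi e^{\lambda\mathbb E_{q_\theta}\phi}\ \ge\ \tfrac1\lambda\log\mathcal Z(p)+\mathbb E_m\phi.$$

The first claim follows from the Donsker–Varadhan formula $\mathrm{KL}(m\|p)=\sup_\phi\{\mathbb E_m\phi-\log\int pe^\phi\}$.

Now let $\mathcal Z(q)=1$, and let $\psi^q$ be the mixing distribution for the target $q$. By the first claim, its mixture is $q$. If $\mathrm{KL}(q\|p)<\infty$, then $\phi=\log(p/q)\in L^1(q)$, and

$$\mathcal Z(p)\ge\mathbb E_{\psi^q}e^{\lambda\mathbb E_{q_\theta}\phi}\ge e^{\lambda\mathbb E_q\phi}=e^{-\lambda \mathrm{KL}(q\|p)}. \tag{4}$$

This is the second claim. ∎

**Proof of Lemma 2.** Let $p_2$ be the second marginal of $p(x_1,x_2)$. Fix $\theta_2$, and put

$$u(x_1)=\exp\mathbb E_{x_2\sim q_{\theta_2}}\log p(x_1,x_2).$$

Apply Jensen's inequality to $p/(p_2+\epsilon)$, integrate over $x_1$, and let $\epsilon\downarrow0$. This gives $\int u\le\exp\mathbb E_{q_{\theta_2}}\log p_2$. Hence

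$$\mathcal Z(p)=\int\mathcal Z_1(u)\,d\omega_2\le\int\Big(\int u\Big)^\lambda d\omega_2\le\mathcal Z_2(p_2)\le1.$$

For a product density, $\mathcal Z$ factorizes. ∎

### A.2 The sharp inequality

We use the following published result (Rogers, 1957; Brascamp, Lieb and Luttinger, 1974; in this form Christ, 1984; see also Paouris and Pivovarov, 2017).

**Rearrangement inequality.** *Let $K\subset\mathbb R^{D\times k}$ be closed and invariant under $A\mapsto OA$ for orthogonal $O$. Suppose that fixing all rows but one always gives a convex, origin-symmetric section of $K$. Let $f\ge0$ be measurable on $\mathbb R^D$, with superlevel sets of finite volume and symmetric decreasing rearrangement $f^\star$. Then, for nonzero $g_1,\dots,g_N\in\mathbb R^k$,*

$$\int_K\prod_jf(Ag_j)\,dA\le\int_K\prod_jf^\star(Ag_j)\,dA. \tag{5}$$

It is usually stated for integrable $f$, and this version follows by monotone convergence.

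We apply it to the sets $K_1=\{\det AA^\top\le1\}$ and $K_2=\{\|A\|\le1\}$. The first qualifies because $\sqrt{\det AA^\top}$, as a function of one row, is a multiple of the distance to the span of the other rows.

**Proof of Theorem 1.** Put $D=d+1$ and $R^2=1+|\mu|^2+\mathrm{Tr}\,\Sigma$. The measure $\omega_\lambda$ is finite on bounded sets, and it scales by $t^{\lambda d}$ under $(\mu,\Sigma)\mapsto(t\mu,t^2\Sigma)$. Since $\lambda D>\lambda d$,

$$\int R^{-\lambda D}d\omega_\lambda<\infty. \tag{6}$$

*Step 1: lifting the target.* For $y=(y_0,y')\in\mathbb R\times\mathbb R^d$, set

$$f_p(y)=|y_0|^{-D}p(y'/y_0).$$

The substitution $y'=y_0x$ gives

$$\mathrm{vol}\{f_p>t\}=\int dx\int_{|y_0|^D<p(x)/t}|y_0|^d\,dy_0=\frac2{Dt},$$

whatever the density $p$. The lift $f_{q_0}(y)=c|y|^{-D}$ is radial and decreasing. Therefore $f_p^\star=f_{q_0}$.

*Step 2: coordinates on matrices.* Write the top row of $A\in\mathbb R^{D\times k}$ as $\tau e^\top$, with $\tau>0$ and $|e|=1$. In an orthonormal basis of $\mathbb R^k$ that begins with $e$,

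$$A=\tau\begin{pmatrix}1&0\\ \mu&B\end{pmatrix}.$$

Put $\Sigma=BB^\top$. Then $\|A\|=\tau R$ and $\det AA^\top=\tau^{2D}|\Sigma|$. The image of $dA$ is $c\,\tau^{kD-1}d\tau\,\omega_k(d\theta)$.

Let $g\sim\mathcal N(0,I_k)$ and $y=Ag$. Then $y_0/\tau$ is standard normal, and $y'/y_0$ has the Cauchy law $q_\theta$. So, for almost every $A$,

$$G_p(A):=\exp\mathbb E\log f_p(Ag)=c\,\tau^{-D}e^{\mathbb E_{q_\theta}\log p}. \tag{7}$$

*Step 3: rearrangement.* Fix $s>0$. Apply (5) to $f_p^{s/N}$, and average over independent Gaussian vectors $g_j$. Together with Jensen's inequality, this gives

$$\int_KG_p^s\le\int_K\big(\mathbb Ef_p(Ag)^{s/N}\big)^NdA\le\int_K\big(\mathbb Ef_{q_0}(Ag)^{s/N}\big)^NdA.$$

We have $|Ag|\ge\|A\|\,|\xi|/\sqrt D$, where the standard normal $\xi$ is the coordinate of $g$ along a top singular vector of $A$. So for $N\ge2sD$ the last integrand is at most $C\|A\|^{-sD}$, and it decreases to $G_{q_0}^s$ as $N\to\infty$. By dominated convergence,

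$$\int_KG_p^s\le\int_KG_{q_0}^s\qquad\text{whenever}\quad\int_K\|A\|^{-sD}dA<\infty. \tag{8}$$

The same bound gives $e^{\mathbb E_{q_\theta}\log q_0}\le CR^{-D}$. By (6), $\mathcal Z_\lambda(q_0)$ is finite, so the normalization in Section 4.1 is legitimate.

*Step 4: real $\lambda>d$.* Choose an integer $k>\lambda$, and take $K=K_1$ and $s=\lambda$. The integral over $\tau$ is

$$\int_0^{|\Sigma|^{-1/(2D)}}\tau^{(k-\lambda)D-1}d\tau=c\,|\Sigma|^{-(k-\lambda)/2}.$$

This factor turns $\omega_k$ into $\omega_\lambda$. So (7) gives $\int_{K_1}G_p^\lambda=c\,\mathcal Z_\lambda(p)$. By the same computation, the condition in (8) reduces to (6). Hence $\mathcal Z_\lambda(p)\le\mathcal Z_\lambda(q_0)$.

*Step 5: integer $\lambda\le d$.* Take $k=\lambda$, $K=K_2$ and $s<\lambda$. The condition in (8) again reduces to (6). Integrating over $\tau\le1/R$ gives

$$\int R^{-(\lambda-s)D}e^{s\mathbb E_{q_\theta}\log p}d\omega_\lambda\le\int R^{-(\lambda-s)D}e^{s\mathbb E_{q_\theta}\log q_0}d\omega_\lambda.$$

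Let $s\uparrow\lambda$, using Fatou's lemma on the left and domination by $CR^{-\lambda D}$ on the right. ∎

**Proof of Corollary 1.** We may assume $\mathcal I<\infty$. The Gibbs variational principle and (3), with target $m$, give

$$\mathcal H_{\mathcal F}-\lambda\mathcal I\le\log\int e^{-\lambda \mathrm{KL}(q_\theta\|m)}dv\le\log c_\lambda.$$

For (1) with target $q_0$, Lemma 1 gives $m=q_0$, and so $\mathcal H_{\mathcal F}=\lambda\mathcal I+\log c_\lambda$.

This entropy is continuous in $\lambda\in(d,\infty)$. It tends to $-\infty$ as $\lambda\to\infty$, by Laplace's method. As $\lambda\downarrow d$ we have $c_\lambda\to\infty$, because $|\Sigma|^{-1}d\Sigma$ has infinite mass on a bounded set, where $\mathbb E_{q_\theta}\log q_0$ is bounded below for bounded $\mu$. So every value $h$ is attained. Finally, $\mathcal H_{\mathcal F}-\mathcal I\ge\log c_\lambda\to\infty$. ∎

### A.3 Bias and variance with Cauchy components

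**Proof of Theorem 2.**

**(a)** The two inequalities follow from Theorem 1 and Lemmas 1 and 2.

For strictness, note first that $\Delta$ is attained. Sublevel sets of $\mathrm{KL}(\cdot\|p)$ are weakly compact and consist of absolutely continuous laws. By convergence of types, an absolutely continuous limit of members of the family is a member. After an affine change of variables in each block, we may assume that $q_0$ is a minimizer.

Let $\phi=\log(p/q_0)\in L^1(q_0)$ and $\lambda>d$. Equality in (4) would force $\mathbb E_{q_\theta}\phi=-\Delta$ for almost every $\theta$. By Fubini's theorem, there are $\Sigma_0\succ0$ and $\epsilon_j\downarrow0$ such that this holds at $\Sigma=\epsilon_j^2\Sigma_0$ for almost every $\mu$.

For continuous, compactly supported $\chi$, the functions $\int\chi(\mu)q_{\mu,\epsilon_j^2\Sigma_0}(x)\,d\mu$ converge to $\chi(x)$. They are bounded in absolute value by a fixed multiple of $q_0(x)$. Hence $\int\chi\phi=-\Delta\int\chi$. So $\phi$ is constant, which means $p=q_0$ and $\Delta=0$.

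**(b)** We first record a mean value property. On each block, orthogonal transformations of $y$ act on $x=y'/y_0$. They preserve the Cauchy family, and hence its Fisher metric. They act transitively on lines through the origin, so $q_0$ is the only law they all preserve. Thus, if $U$ is an invariant compact neighborhood of the parameter $\theta_0$ of $q_0$,

$$\frac1{v(U)}\int_Uq_\theta\,dv=q_0. \tag{9}$$

Fix such a $U$. By (9), the average of $\mathrm{KL}(q_\theta\|p)$ over $U$ is $\mathrm{KL}(q_0\|p)+b$, where $b$ is the average of $\mathrm{KL}(q_\theta\|q_0)$. Write $\psi(\theta)$ for the density of $\psi_\lambda$ with respect to $v$. Jensen's inequality gives

$$\psi_\lambda(U)\ge v(U)e^{-\lambda b}\psi(\theta_0).$$

Also $q_\theta\ge c\,q_0$ for $\theta\in U$. So $m\ge c\,\psi(\theta_0)q_0$, and affine invariance extends this to

$$q_\theta(x)/m(x)\le C/\psi(\theta)\qquad\text{for all }\theta,x.$$

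By symmetry, the KL variance is $\mathbb E\log(m_T(x)/m(x))$ with $x\sim q_{\theta_1}$. Apply Jensen's inequality to $\theta_2,\dots,\theta_T$, and then use $\log(1+t)\le t^\rho/\rho$ with $\rho=1-s/\lambda$:

$$\mathbb E\,\mathrm{KL}(m_T\|m)\le\mathbb E\log\Big(1+\frac{q_{\theta_1}(x)}{Tm(x)}\Big)\le CT^{-\rho}\int\psi^{s/\lambda}dv.$$

Let $c_s,c_\lambda$ now denote the constants of the product family. Since $\mathcal Z_s(p)\le1$ and $\mathcal Z_\lambda(p)\ge e^{-\lambda\Delta}$,

$$\int\psi^{s/\lambda}dv=\frac{c_s\mathcal Z_s(p)}{(c_\lambda\mathcal Z_\lambda(p))^{s/\lambda}}\le Ce^{s\Delta}.$$

**(c)** Fix $s>d$. The probability in question is at most $c_se^{-(\lambda-s)(\Delta+\epsilon)}/(c_\lambda e^{-\lambda\Delta})$. This tends to zero, since $c_\lambda$ decays only polynomially in $\lambda$.

For $d=1$, map each $\mu_j+i\sigma_j$ to a point $z_j$ of the unit disc by the Cayley transform. Then $q_0$ becomes the uniform law on the torus, and $\mathbb E_{q_\theta}\phi$ becomes the Poisson integral $P\phi(z)$. Under (1) with target $q_0$, the $z_j$ are independent with density $\frac{\lambda-1}\pi(1-|z|^2)^{\lambda-2}$.

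As $\lambda\downarrow1$, their radii tend to $1$ in probability, while their angles stay uniform and independent of the radii. Poisson integrals converge in $L^1$ to their boundary values. Fatou's lemma therefore gives

$$\liminf_{\lambda\downarrow1}\mathcal Z_\lambda(p)=\liminf_{\lambda\downarrow1}\mathbb Ee^{\lambda P\phi(z)}\ge\mathbb E_{q_0}e^\phi=1,$$

and (a) completes the argument.

**(d)** Take the minimizer to be $q_0$. The function

$$\mathrm{KL}(q_\theta\|p)-\mathrm{KL}(q_\theta\|q_0)=-\mathbb E_{q_\theta}\phi$$

is smooth, with a critical point at $\theta_0$. By (9), its average over each small Fisher ball about $\theta_0$ equals its value at the center. So its Laplacian vanishes there, which says $\mathrm{Tr}(\mathcal F^{-1}H)=\dim\theta$. Now apply the arithmetic–harmonic mean inequality to the eigenvalues of $\mathcal F^{-1}H$. ∎

### A.4 Characterizing the Cauchy family

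**Proof of Theorem 3.** Theorem 2 gives 1 ⇒ 2, and taking $p=q_0$ gives 2 ⇒ 3. Assume statement 3.

*Step 1: the Fisher matrix.* Use coordinates $\theta=(\mu,S)$, where $x=\mu+e^Sz$ and $S$ is symmetric. Write $S=S_0+sI$ with $\mathrm{Tr}\,S_0=0$. Put $r=|x|$, $u=x/r$, $q_0(x)=h(r)$ and $\ell=-rh'/h$. The score at $0$ in the direction $\theta$ is

$$(\ell/r)\,u^\top\mu+\ell\,u^\top S_0u+s(\ell-d).$$

These three terms are orthogonal under $q_0$. So $\theta^\top\mathcal F\theta=\alpha|\mu|^2+\beta\|S_0\|^2+\eta s^2$, where

$$\alpha=\frac{\mathbb E[\ell^2/r^2]}d,\qquad\beta=\frac{2\,\mathbb E\ell^2}{d(d+2)},\qquad\eta=\mathbb E(\ell-d)^2.$$

*Step 2: a differential equation.* By Pinsker's inequality and convergence of types, $\mathrm{KL}(q_\theta\|q_0)$ is bounded away from zero outside each neighborhood of $0$. Since (1) is normalizable for some $\lambda$, the mass of $\{|\theta|>1\}$ is exponentially small as $\lambda\to\infty$. Laplace's method gives

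$$\lambda\,\mathbb E_\psi[\theta\theta^\top;|\theta|\le1]\to\mathcal F^{-1},\qquad\lambda\,\mathbb E_\psi[|\theta|^3;|\theta|\le1]\to0.$$

Rotation invariance gives $\mathbb E_\psi[\theta;|\theta|\le1]=(0,b_\lambda I)$ for a scalar $b_\lambda$.

Let $f=f(r)$ be smooth, compactly supported and constant near $0$. Expand $\mathbb Ef(|\mu+e^Sz|)$ to second order in $\theta$, and use $m=q_0$. Along the given values of $\lambda$,

$$\mathbb E_{q_0}\Big[\frac1\alpha\Big(f''+\frac{d-1}rf'\Big)+\kappa r^2f''+(2\lambda b_\lambda+b_0)\,rf'\Big]\to0,\qquad\kappa=\frac{1-1/d}\beta+\frac1\eta.$$

Here $\kappa$ is the variance of $u^\top Su$ under $\mathcal N(0,\mathcal F^{-1})$. The constant $b_0$ collects the remaining second-order terms, which are multiples of $rf'$ by rotation invariance.

Choosing one nonconstant decreasing $f$ shows that $2\lambda b_\lambda+b_0$ has a finite limit $b$. Since $f'$ can be any function in $C_c^\infty(0,\infty)$, integration by parts gives

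$$\big((\alpha^{-1}+\kappa r^2)\,r^{d-1}h\big)'=\Big(\frac{d-1}{\alpha r}+br\Big)r^{d-1}h.$$

Equivalently, $(\alpha^{-1}+\kappa r^2)h'/h=(b-(d+1)\kappa)r$. Hence

$$h\propto(1+ar^2)^{-(\nu+d)/2}\qquad\text{with}\quad a=\alpha\kappa, \tag{10}$$

where $\nu>0$ because $q_0$ is integrable.

*Step 3: the degrees of freedom.* For this Student density, $\ell=(\nu+d)w$, where $w=ar^2/(1+ar^2)\sim\mathrm{Beta}(d/2,\nu/2)$. The Beta moments give

$$\alpha=\frac{a\nu(\nu+d)}{\nu+d+2},\qquad\beta=\frac{2(\nu+d)}{\nu+d+2},\qquad\eta=\frac{2d\nu}{\nu+d+2}.$$

So $\alpha\kappa=a(\nu+1)/2$. Comparing with (10) gives $\nu=1$, which is the Cauchy family. ∎

### A.5 Gaussian VI

**Proof of Theorem 4.** Let $\gamma$ be the standard Gaussian density on one block. Then $\mathcal Z(\gamma)$ is finite and positive. By Lemmas 1 and 2 and affine invariance, it suffices to prove $\mathcal Z(p)\le\mathcal Z(\gamma)$. Strictness then follows as in Theorem 2(a), with domination supplied by the compact support of the components.

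*Step 1: smoothing.* Any density lies below a lower semicontinuous function of integral at most $1+\epsilon$. That function is an increasing limit of nonnegative $\chi_j\in C_c^\infty$. The functional $\mathcal Z$ is monotone and homogeneous. By monotone convergence, we may therefore assume $p\propto\epsilon\gamma+\chi_j$.

The Knothe map $\Phi$ from $p$ to $\gamma$ is then smooth. Its $j$th coordinate depends only on $x_1,\dots,x_j$, and $\partial_j\Phi_j>0$. We have $p=\gamma(\Phi)J$, where $J=\prod_j\partial_j\Phi_j$.

*Step 2: an identity for the noise.* Suppose $a=\lambda-d-1>0$. Then $\omega_\lambda$ is proportional to the image of $|\det B|^a\,d\mu\,dB$, with $B\in\mathbb R^{d\times d}$.

Let $\rho$ be the density of $z$, and put $\zeta(z)=(\lambda-1-|z|^2)/a$. Then $\nabla(\zeta\rho)=-z\rho$, and $\zeta\rho$ vanishes on the boundary of the ball. So for smooth vector fields $G$,

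$$\mathbb E[G(z)z^\top]=\mathbb E[\zeta\,\nabla G]. \tag{11}$$

Taking $G(z)=z$ and using the definition of $\zeta$ gives $\mathbb E\zeta=1$ and $\mathbb Ezz^\top=I$. With $w=(1,z)$, we have

$$\mathbb Eww^\top=I,\qquad|w|^2+a\zeta=\lambda. \tag{12}$$

*Step 3: transporting the parameters.* Put $x=\mu+Bz$, and define

$$(\mu',B')=\mathbb E[\Phi(x)w^\top].$$

Row $j$ of the output depends only on rows $1,\dots,j$ of $(\mu,B)$. Its derivative in row $j$ is the positive definite matrix $M_j=\mathbb E[\partial_j\Phi_j(x)\,ww^\top]$. So the map is injective, with Jacobian $\prod_j\det M_j$.

For each vector $e$ in an orthonormal eigenbasis of $M_j$, apply Jensen's inequality with the weight $(e^\top w)^2$, which has mean one. Summing over $e$ and $j$ gives

$$\log\prod_j\det M_j\ge\mathbb E[|w|^2\log J(x)].$$

By (11), $B'=\mathbb E[\zeta\nabla\Phi(x)]\,B$. The first factor is triangular, so Jensen's inequality also gives

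$$|\det B'|\ge|\det B|\exp\mathbb E[\zeta\log J(x)].$$

Finally, Bessel's inequality gives $\mathbb E|\Phi(x)|^2\ge|\mu'|^2+\|B'\|^2$. This says that $\mathbb E\log\gamma(\Phi(x))\le\mathbb E\log\gamma(\mu'+B'z)$.

Combining the three bounds with (12),

$$|\det B|^a\,e^{\lambda\mathbb E\log p(\mu+Bz)}\le\Big(\prod_j\det M_j\Big)|\det B'|^a\,e^{\lambda\mathbb E\log\gamma(\mu'+B'z)}.$$

Integrating and changing variables gives $\mathcal Z(p)\le\mathcal Z(\gamma)$.

For integer $\lambda\le d+1$, take $B\in\mathbb R^{d\times(\lambda-1)}$. Now $\mathbb Eww^\top=I$ and $|w|^2=\lambda$, and the same argument applies without the factors $|\det B|^a$ and $|\det B'|^a$. ∎

**Proof of Corollary 2.** Begin with one coordinate, and put $\nu=\lambda-1$. Let $\mathcal Z^G$ be the normalizer for Gaussian components, and $\mathcal Z$ the normalizer for the components $r_\theta$. They agree at $\gamma$, because the components have the same means and variances. Scale $\omega_\lambda\propto\sigma^\nu d\mu\,d\log\sigma$ so that this common value is $1$.

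A standard normal variable can be written as $Vz$, where $\nu V^2\sim\chi^2_\nu$ is independent of $z$. Set

$$W(\mu,\sigma)=\lambda\mathbb E\log p(\mu+\sigma z)+\nu\log\sigma.$$

With respect to $d\mu\,d\log\sigma$, the exponent in $\mathcal Z$ is $W$, and the exponent in $\mathcal Z^G$ is $\mathbb EW(\mu,\sigma V)-\nu\,\mathbb E\log V$. The bound $\log t-\Gamma'(t)/\Gamma(t)\le1/t$ gives $-\nu\,\mathbb E\log V\le1$. Jensen's inequality and the scale invariance of $d\log\sigma$ then give $\mathcal Z^G(p)\le e\,\mathcal Z(p)\le e$.

Apply Lemmas 1 and 2 with $\omega_\lambda/e$ in each coordinate. On $\mathbb R^n$ this gives

$$\mathrm{KL}(m\|p)\le\frac{n-\log\mathcal Z^G(p)}\lambda. \tag{13}$$

It remains to bound $\mathcal Z^G(p)$ from below. We may assume that the Gaussian optimum is $\gamma$. Under the mixing distribution $\psi^\gamma$ for that target, each coordinate has independent $\mu\sim\mathcal N(0,1/\lambda)$ and $\lambda\sigma^2\sim\chi^2_\nu$.

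Define a trial distribution $\psi'$ independently in each coordinate. Draw $t$ uniformly from $[0,1]$, set $\sigma^2=1-t/\lambda$, and draw $\mu\sim\mathcal N(0,t/\lambda)$. Its mixture is exactly $\gamma$, so the Gibbs variational principle gives

$$\log\mathcal Z^G(p)\ge-\lambda\Delta_G-\mathrm{KL}(\psi'\|\psi^\gamma).$$

In each coordinate, the mean contributes $\frac12\mathbb E[t-1-\log t]=\frac14$ to this divergence. Under $\psi'$, the variable $\lambda\sigma^2$ is uniform on $[\nu,\nu+1]$. By Stirling's bound, the $\chi^2_\nu$ density at $\nu$ is at least $e^{-1/6}/\sqrt{4\pi\nu}$, and its logarithmic derivative on that interval is at least $-1$. So the variance contributes at most $\frac12\log(4\pi\nu)+\frac23$.

Thus $\mathrm{KL}(\psi'\|\psi^\gamma)\le\frac n2(5+\log\lambda)$, and (13) completes the proof. ∎
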